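\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,braket}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{fact}[theorem]{Fact}

\renewcommand{\Pr}{\mathop{\bf Pr\/}}
\newcommand{\E}{\mathop{\bf E\/}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\svmin}{\operatorname{sv}_{\min}}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\calN}{\mathcal N}
\newcommand{\calO}{\mathcal O}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bxi}{\boldsymbol{\xi}}
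\newcommand{\bO}{\boldsymbol{O}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bz}{\boldsymbol{z}}

\title{Fidelity estimation needs entanglement,\\ via Population Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Flammia and O'Donnell showed that the Pauli error rates of an $n$-qubit channel, and in particular its fidelity with the identity, can be estimated almost optimally without entanglement. We show that this fails badly when the ideal operation is some other known unitary. For a suitable unitary, estimating the fidelity to precision~$\eps$ with product inputs and single-qubit measurements takes $\exp(\Omega(n^{1/3}\log^{2/3}(1/\eps)))$ uses of the channel. The measurements may be noiseless, adaptive, and made in any order. Even telling fidelity at least $0.99$ from fidelity at most $0.01$ takes $\exp(\Omega(n^{1/3}))$ uses, and up to logarithms in the exponent the unitary can be a polynomial-size circuit.

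The same bounds hold for the fidelity with a known pure state, against all separable measurements. Hence, although every pure state can be certified efficiently by single-qubit measurements, there is no efficient \emph{tolerant} test of this kind for all states. This answers a question of Gupta, He, and O'Donnell. The proof embeds a hard instance of Population Recovery for the $Z$-channel.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a device is meant to apply a known $n$-qubit unitary~$U$. What it really applies is $\Lambda\circ\calU$, where $\calU(\rho)=U\rho U^\dagger$ and $\Lambda$ is an unknown noise channel. The noise is commonly summarized by its \emph{Pauli error rates}, a probability distribution~$p$ on $\{0,1,2,3\}^n$. The most important of them is the no-error rate $p(0^n)$, which is the \emph{process fidelity} of the device.

With entangling gates that one trusts, estimating $p(0^n)$ is easy. But such gates are usually the very thing being tested, so one would like to use only \emph{unentangled probes}: send in a product state, and measure the output qubits individually. For $U=I$, Flammia and O'Donnell~\cite{FO21} showed that almost nothing is lost this way. By a reduction to Population Recovery, they estimate $p(0^n)$ to precision~$\eps$ with $O(1/\eps^2)$ probes, and the error rate $\eta=1-p(0^n)$ to within a constant factor with $O(1/\eta)$ probes. For Clifford~$U$, direct fidelity estimation~\cite{FL11,dSLP11} also achieves precision~$\eps$ with $O(1/\eps^2)$ probes.

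Is entanglement ever needed for this task? Recent work on the analogous problem for states suggested that it might not be. Gupta, He, and O'Donnell~\cite{GHO25} proved that for \emph{every} pure target state, adaptive single-qubit measurements on $O(n/\eta)$ copies distinguish infidelity at most $\eta/(2n)$ from infidelity at least~$\eta$. They asked whether the tolerance $\eta/(2n)$ can be raised, say to~$\eta/2$. Constant tolerance has since been achieved for almost all states~\cite{CLS26,DLH25}, and the case of all states is singled out as an open problem in~\cite{CLSW26}.

We show that entanglement is needed, for both channels and states. Throughout, algorithms know the target completely, have unlimited classical computation, and must succeed with probability~$2/3$.

\begin{theorem}\label{thm:add}
For all large $n$ and all $2^{-\sqrt n}\le\eps\le\frac15$ there is an $n$-qubit unitary~$U$ such that estimating $p(0^n)$ to within $\pm\eps$ requires
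\[
   \exp\bigl(\Omega(n^{1/3}\log^{2/3}(1/\eps))\bigr)
\]
unentangled probes of $\Lambda\circ\calU$. This holds even if:
\begin{itemize}
\item the input product states are arbitrary and adaptively chosen;
\item the single-qubit measurements are arbitrary, adaptively chosen, and free of noise;
\item the qubits are measured in any order, weakly or repeatedly, with different probes interleaved.
\end{itemize}
\end{theorem}

The multiplicative guarantee of~\cite{FO21} fails too, even for very crude approximations.

\begin{theorem}\label{thm:mult}
There are constants $c,C>0$ such that for all large $n$ and all $C/\sqrt n\le\eps\le\frac12$ there is an $n$-qubit unitary~$U$ with the following property. For every $0<\eta\le1$, distinguishing $1-p(0^n)\le\eps\eta$ from $1-p(0^n)\ge0.99\,\eta$ requires at least
\[
   \frac{c}{\eta\,n^4}\cdot\exp\bigl(c\,(\eps^2n)^{1/3}\bigr)
\]
unentangled probes.
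\end{theorem}

With $\eta=1$ and $\eps=0.01$, this says that a device that works $99\%$ of the time cannot be told from one that works $1\%$ of the time with fewer than $\exp(\Omega(n^{1/3}))$ probes. Both theorems carry over to states.

\begin{theorem}\label{thm:state}
Theorems~\ref{thm:add} and~\ref{thm:mult} remain true with $U$ replaced by a $2n$-qubit pure state~$\ket\psi$, with $p(0^n)$ replaced by the fidelity $\bra\psi\rho\ket\psi$, and with probes replaced by copies of~$\rho$. The bounds hold against every measurement that is separable across all qubits of all copies.
\end{theorem}

This gives a negative answer to the question of~\cite{GHO25}. Quantitatively, if single-qubit measurements on $\mathrm{poly}(n)/\eta$ copies distinguish infidelity at most $\eps\eta$ from infidelity at least~$\eta$ for every target, then $\eps=O(\log^{3/2}n/\sqrt n)$.

Finally, the target need not have high complexity, and a small entangled measurement does not help.

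\begin{theorem}\label{thm:ext}
\leavevmode
\begin{enumerate}
\item[(a)] There is a unitary, and a state, with a $\mathrm{poly}(n)$-size circuit, for which distinguishing fidelity at least $0.99$ from fidelity at most $0.01$ as above requires $\exp(\Omega((n/\log^2n)^{1/3}))$ probes or copies.
\item[(b)] If $k$ qubits of each copy, chosen adaptively, may be measured jointly, then the bounds for states decrease by a factor of at most~$12^k$.
\end{enumerate}
\end{theorem}

\subsection{Techniques}

The algorithm of~\cite{FO21} views an unentangled probe as a \emph{$Z$-channel}: each single-qubit error goes unnoticed with probability~$\frac13$. Population Recovery is easy at that crossover probability. It becomes exponentially hard in $1/x$ when the crossover probability is~$1-x$. We design a unitary, and a type of error, for which \emph{every} unentangled probe behaves as though $x$ were tiny.

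Our unitary acts in superposition over a parameter $\theta\in\R^D$. An error is a random phase kick $e^{i\la\xi,\theta\ra}$, which damps the coherence between $\theta$ and~$\theta'$ by a factor $z=e^{-x}$, where $x$ is proportional to $|\theta-\theta'|^2/D$. One kick destroys the fidelity. But if the outcome of a probe nearly determines~$\theta$, then only nearby pairs $\theta,\theta'$ interfere, and kicks are barely noticed.

The difficulty is that the learner can try to \emph{avoid} determining~$\theta$. Adaptive measurements are very good at this. They can keep any two branches of a superposition equally likely to the very end, which is the key step in~\cite{GHO25} (see also~\cite{WSHV00}). We overcome this with two registers.

On the first register, each qubit undergoes a noisy channel that depends \emph{affinely} on~$\theta$. The likelihood of any product outcome is then log-concave in~$\theta$, however the outcome was arranged. Under a Gaussian prior, the posterior cannot split into two distant peaks. A rank argument shows that it is narrow in all but eight directions, and eight directions out of $D$ contribute little to~$x$.

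The second register holds $\theta$ and the randomness behind those noisy channels. We scramble it with fixed random unitaries. Then no product probe of this register can exceed the signal of a random probe by more than a factor of $\mathrm{poly}(n)$, which is harmless against an exponentially small signal.

In the end we get $x\lesssim D/n+t/D$ except with probability $e^{-t}$, while Population Recovery costs $\exp(\Omega(\log(1/\eps)/x))$. Balancing these gives $t\approx n^{1/3}\log^{2/3}(1/\eps)$.

\subsection{Previous and related work}

Huang, Preskill, and Soleimanifar~\cite{HPS24} showed that single-qubit measurements certify almost all states, and~\cite{GHO25} extended this to all states. Coladangelo, Li, Slote, and Wu~\cite{CLSW26} obtained constant tolerance for almost all states using one joint measurement on $O(\log n)$ qubits per copy. The joint measurement is removed in~\cite{CLS26,DLH25}. Theorems~\ref{thm:state} and~\ref{thm:ext}(b) show that none of these tolerant tests has an analogue for all states. For upper bounds on worst-case fidelity estimation with Pauli measurements, see~\cite{FL11,ADLY26}.

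The closest earlier lower bound is in~\cite{GHO25}. It is exponential, but it applies only when all but a small fraction of the qubits of each copy are measured nonadaptively. Like ours, it hides the coherence between the branches of a superposition. In~\cite{CLSW26} constant tolerance is ruled out for tests that accept the target with certainty and decide from one final few-qubit measurement. A lower bound for adaptive measurements confined to the three Pauli axes is reported in~\cite{Sen26}. We know of no earlier superpolynomial lower bound at constant precision for unrestricted adaptive single-qubit measurements.

Population Recovery was introduced in~\cite{DRWY12}, and sharp bounds for it are in~\cite{PSW17,DOS20}. Our hard distributions are a version of the dual polynomial for OR~\cite{Spa08,BT15}; we include a short proof. The expression in Theorem~\ref{thm:add} also governs Population Recovery under bit flips~\cite{PSW17,DOS20}, and it appears in the algorithm of O'Donnell and Sharma~\cite{OS25} for $U=I$ with noisy preparation and measurement. In our setting the probes are perfect, and the difficulty comes from~$U$ alone.

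Our scrambling step builds on the observation that a random state has small overlap with every product state, which was used in~\cite{GFE09} to limit adaptive local measurements. Theorem~\ref{thm:state} can also be read as data hiding in which one of the two states is nearly pure. With a bounded number of parties this is impossible~\cite{MWW09,LW13}.

\section{Notation}

\begin{notation}
Random variables are in boldface. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius, and trace norms. The least singular value of a square matrix is $\svmin$. We identify $\R^9$ with the space of real $3\times3$ matrices. All implied constants are absolute, and $n$ is always sufficiently large.
\end{notation}

\begin{notation}
A \emph{product state} is a tensor product of pure single-qubit states. For a channel~$\calN$ and pure states $\phi,\phi'$ we write
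\[
   P_{\calN}(\phi,\phi')=\bra{\phi'}\calN(\ket\phi\!\bra\phi)\ket{\phi'}.
\]
The \emph{Choi state} of an $n$-qubit channel is $J(\calN)=2^{-n}\sum_{x,x'}\ket x\!\bra{x'}\otimes\calN(\ket x\!\bra{x'})$.
\end{notation}

\begin{fact}\label{fact:fid}
If $\Lambda$ has Kraus operators $K_j$, then $p(0^n)=\sum_j|2^{-n}\tr K_j|^2$. This equals the fidelity of $J(\Lambda\circ\calU)$ with the pure state $J(\calU)$.
\end{fact}

\begin{fact}\label{fact:cliff}
Let $\calO$ be the group of $24$ rotations of the cube. Each $O\in\calO$ is the action on the Bloch sphere of a single-qubit Clifford unitary~$V_O$. For uniform $\bO\in\calO$ and any $Y\in\R^{3\times3}$, Schur orthogonality gives $\E[\bO]=0$ and $\E[\la\bO,Y\ra\,\bO]=Y/3$. Also $\|O\|_F=\sqrt3$.
\end{fact}

\begin{fact}[\cite{BL76,Caf00}]\label{fact:logc}
Let $\bth$ have density proportional to $e^{-f}$ on a convex body, where $f$ is smooth and $\nabla^2f\succeq Q\succeq I$ for a fixed matrix~$Q$. Then $\mathrm{Cov}(\bth)\preceq Q^{-1}$. Moreover, every $1$-Lipschitz function of $\bth$ exceeds its mean by $a\ge0$ or more with probability at most $e^{-a^2/2}$.
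\end{fact}

\begin{fact}\label{fact:haar}
Let $\bg$ be a Haar-random unit vector in $\mathbb C^d$, let $X$ be Hermitian and traceless, and let $\nu$ be even. Then
\[
   \E\bigl[|\bg_1|^{2\nu}\bigr]\le\nu!/d^{\nu},\qquad
   \E\bigl[\bra\bg X\ket\bg^{\nu}\bigr]\le\nu!\,\|X\|_F^{\nu}/d^{\nu}.
\]
Indeed, $\E[(\ket\bg\!\bra\bg)^{\otimes\nu}]$ is the sum of the $\nu!$ permutation operators divided by $d(d+1)\cdots(d+\nu-1)$. A cycle of length~$j$ contributes $\tr X^j$, and $|\tr X^j|\le\|X\|_F^j$ for all $j\ge1$.
\end{fact}

\section{Probing a noisy unitary}\label{sec:model}

As in~\cite{FO21}, we call the learner Alice.

\begin{definition}
An \emph{unentangled test} with $N$ probes is a protocol in which Alice sends $N$ product states through the channel, applies single-qubit operations and measurements to the returned qubits, and then accepts or rejects. Each of her actions may depend on private randomness and on everything she has seen so far.
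\end{definition}

We need only one property of such tests.

\begin{fact}\label{fact:form}
If the $j$th probe is answered by the channel $\calN^{(j)}$, then Alice's acceptance probability has the form
\begin{equation}\label{eq:form}
   \sum_a c_a\prod_{j=1}^NP_{\calN^{(j)}}(\phi_{a,j},\phi'_{a,j}),
\end{equation}
where the numbers $c_a\ge0$ and the product states $\phi_{a,j},\phi'_{a,j}$ do not depend on the channels.
\end{fact}

To see this, fix an accepting transcript, including Alice's coins and the index of each Kraus operator that occurred. The transcript determines the inputs, and it determines one positive semidefinite operator on each returned qubit. Diagonalize these operators and sum over transcripts. (For continuous outcomes, read the sum as an integral.)

\begin{definition}
Channels $\calN_0,\calN_1$ are \emph{$\delta$-hidden} if there is a channel~$\calT$ such that
\begin{equation}\label{eq:hidden}
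   |P_{\calN_0}(\phi,\phi')-P_{\calN_1}(\phi,\phi')|\le\delta\cdot P_{\calT}(\phi,\phi')
   \qquad\text{for all product states }\phi,\phi'.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:hybrid}
An unentangled test that distinguishes two $\delta$-hidden channels makes at least $1/(3\delta)$ probes.
\end{lemma}
\begin{proof}
Replace $\calN_0$ by $\calN_1$ one probe at a time. By \eqref{eq:form} and \eqref{eq:hidden}, the $j$th replacement changes the acceptance probability by at most $\delta$ times the acceptance probability when the $j$th probe is answered by~$\calT$. So the total change is at most $N\delta$, and it must be at least~$\frac13$.
\end{proof}

Since \eqref{eq:hidden} is required for all product states, adaptivity plays no further role.

\section{Population Recovery}\label{sec:pop}

The $Z$-channel with crossover probability~$z$ turns a string of Hamming weight~$w$ into the all-zero string with probability~$z^w$. The next lemma gives two weight distributions that differ greatly at $w=0$, but for which this probability is almost the same whenever $z$ is near~$1$.

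\begin{lemma}\label{lem:pop}
For integers $M\ge8$ and $s\ge1$ there are distributions $\mu_0,\mu_1$ on the nonnegative integers with $\mu_0(0)\ge1-4/M$ and $\mu_1(0)=0$, such that $h(z)=\E_{\bw\sim\mu_0}[z^{\bw}]-\E_{\bw\sim\mu_1}[z^{\bw}]$ satisfies
\[
   0\le h(e^{-x})\le\min\{1,(sMx)^s\}\qquad\text{for all }x\ge0.
\]
\end{lemma}
\begin{proof}
Let $w_0=1$ and $w_j=Mj^2$ for $1\le j\le s$. Let $H(x)$ be the probability that a sum of independent exponential random variables with rates $w_0,\dots,w_s$ is at most~$x$. Expanding the Laplace transform in partial fractions gives
\[
   H(x)=1-\sum_{j=0}^sa_je^{-w_jx},\qquad a_j=\prod_{i\ne j}\frac{w_i}{w_i-w_j},\qquad \sum_{j=0}^s a_j=1.
\]
Clearly $a_0>0$. For $j\ge1$,
\[
   |a_j|=\frac1{Mj^2-1}\prod_{\substack{1\le i\le s\\ i\ne j}}\frac{i^2}{|i^2-j^2|}
        =\frac1{Mj^2-1}\cdot\frac{2\,(s!)^2}{(s-j)!\,(s+j)!}\le\frac{2}{(M-1)j^2},
\]
so $\sum_{j\ge1}|a_j|\le4/M$. Consider the signed measure with mass $1$ at $0$ and mass $-a_j$ at each~$w_j$. Its positive and negative parts have a common total mass $S\in[1,1+4/M]$. Let $\mu_0$ and $\mu_1$ be these parts divided by~$S$. Then $\mu_0(0)=1/S\ge1-4/M$, $\mu_1(0)=0$, and $h(e^{-x})=H(x)/S$.

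Finally, drop the exponential of rate $w_0$ and bound the density of each remaining one by its rate. This gives $H(x)\le w_1\cdots w_s\,x^s/s!=s!\,(Mx)^s\le(sMx)^s$.
\end{proof}

For small~$\eps$ we use a parity version of these distributions.

\begin{definition}\label{def:parity}
For $\ell\ge1$ and $b\in\{0,1\}$, let $\mu_{b,\ell}$ be the following distribution. Choose $\ell$ uniformly random bits conditioned on having parity~$b$, draw one sample from $\mu_0$ or $\mu_1$ according to each bit, and add the samples. Then
\[
   h_\ell(z)\coloneqq\E_{\bw\sim\mu_{0,\ell}}[z^{\bw}]-\E_{\bw\sim\mu_{1,\ell}}[z^{\bw}]=2\,(h(z)/2)^\ell .
\]
In particular $h_\ell(1)=0$, and $0\le h_\ell\le h^\ell\le1$ on $(0,1]$.
\end{definition}

\section{A parameter that every probe learns}\label{sec:leak}

We now build a family of product channels $\calT_\theta$, $\theta\in\R^D$, such that any product input and product outcome nearly determine~$\theta$.

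\subsection{The family}

\begin{lemma}\label{lem:frame}
There are constants $C_1,D_0$ such that for every $D\ge D_0$ there are matrices $G_1,\dots,G_m\in\R^{9\times D}$, with $m=C_1D$, whose rows have length at most~$1$ and which satisfy
\begin{equation}\label{eq:frame}
   \sum_{i=1}^m\svmin(G_iE)^2\ge1\qquad\text{for every $E\in\R^{D\times9}$ with orthonormal columns.}
\end{equation}
\end{lemma}
\begin{proof}
Let $\Gamma_1,\dots,\Gamma_m$ be independent $9\times D$ standard Gaussian matrices, stacked into one matrix~$\Gamma$. Put $f(E)=(\sum_i\svmin(\Gamma_iE)^2)^{1/2}$. Choose a constant $a>0$ such that a $9\times9$ standard Gaussian matrix has $\svmin\ge2a$ with probability at least~$\frac12$. For fixed~$E$, Hoeffding's inequality shows that at least $m/4$ of the matrices $\Gamma_iE$ have this property, and hence $f(E)\ge a\sqrt m$, except with probability $e^{-m/8}$.

The set of all $E$ has an $(a/10)$-net in Frobenius norm of size at most $(1+60/a)^{9D}$. If $C_1$ is large, then with probability at least $0.9$ we have $f\ge a\sqrt m$ on the whole net. By standard Gaussian bounds~\cite{DS01}, $\|\Gamma\|\le5\sqrt m$ and all rows have length at most $2\sqrt D$, except with probability $e^{-m/2}+9me^{-D/2}$. For large $D_0$ we can therefore fix a $\Gamma$ with all three properties.

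Since $|f(E)-f(E')|\le\|\Gamma\|\,\|E-E'\|_F$, we get $f\ge a\sqrt m/2$ everywhere. Take $G_i=\Gamma_i/(2\sqrt D)$. The sum in \eqref{eq:frame} is then at least $a^2C_1/16$, which is at least $1$ for large~$C_1$.
\end{proof}

\paragraph{Parameters.}
Fix a constant $\alpha>0$ with $8^{9C_1}\sqrt{e\alpha}\le10^{-3}$, and put $\kappa=\max\{24/\alpha,D_0\}$. The construction depends on integers $M\ge8$ and $s,\ell\ge1$, and on a real number $\beta\ge1$. (We take $\beta=1$ except in \S\ref{sec:eff}.) Set
\begin{equation}\label{eq:params}
   t=s\ell,\qquad D=\lceil200\kappa Mst\rceil,\qquad m=C_1D,\qquad R=\lceil117\beta^2D/t\rceil,\qquad n_A=mR.
\end{equation}
Thus $D=O(Ms^2\ell)$ and $n_A=O(\beta^2M^2s^3\ell)$. We assume throughout that
\begin{equation}\label{eq:size}
   n\ge6n_A+2D\log_2n .
\end{equation}

\begin{definition}
Let $K=\{\theta\in\R^D:|G_i\theta|\le\beta/2\text{ for all }i\}$. The \emph{prior} $\pi$ is the standard Gaussian distribution conditioned on~$K$. We write $[\theta]$ for $\theta$ with each coordinate rounded to the nearest multiple of~$1/n$.
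\end{definition}

Applying \eqref{eq:frame} to an $E$ whose first column is parallel to $\theta$ gives $|\theta|^2\le\sum_i|G_i\theta|^2\le m\beta^2/4\le n$ on~$K$. So $K$ is a convex body, and $[\theta]$ takes at most $n^{2D}$ values on it. Rounding changes the distance between two points by at most $\sqrt D/n\le1/\sqrt n$.

\begin{definition}\label{def:T}
Register $A$ has $n_A$ qubits, with $R$ qubits of each \emph{type} $i\in\{1,\dots,m\}$. For $\theta\in K$, the channel $\calT_\theta$ acts on these qubits independently. To a qubit of type~$i$ it applies $V_O$ with probability
\[
   \tfrac1{24}\bigl(1+\la O,G_i\theta\ra/\beta\bigr),\qquad O\in\calO .
\]
\end{definition}

By Fact~\ref{fact:cliff} these are indeed probabilities, and the resulting single-qubit channel multiplies Bloch vectors by the $3\times3$ matrix $G_i\theta/(3\beta)$.

\subsection{The prior is spread out, and every posterior is concentrated}

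\begin{lemma}\label{lem:prior}
Independent $\bth,\bth'\sim\pi$ satisfy $|\bth-\bth'|\ge\sqrt{\alpha D}$ except with probability $10^{-3}$.
\end{lemma}
\begin{proof}
The body $K$ contains the intersection of the $9m$ slabs $|\la g,\theta\ra|\le\frac16$, where $g$ ranges over the rows of the~$G_i$. Each slab has Gaussian measure at least~$\frac18$. By \v{S}id\'ak's inequality~\cite{Sid67}, the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So $K$ has measure at least $8^{-9m}$. Any ball of radius $\sqrt{\alpha D}$ has Gaussian measure at most $(2\pi)^{-D/2}$ times its volume, which is at most $(e\alpha)^{D/2}$. Its probability under the prior is therefore at most $(8^{9C_1}\sqrt{e\alpha})^D\le10^{-3}$.
\end{proof}

\begin{lemma}\label{lem:post}
Let $\phi_A,\phi'_A$ be any product states of register~$A$, and let $L(\theta)=P_{\calT_\theta}(\phi_A,\phi'_A)$. Let $\bth,\bth'$ be independent draws from the distribution proportional to $L(\theta)\,\pi(d\theta)$. Then
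\[
   \Pr\Bigl[\,\bigl|[\bth]-[\bth']\bigr|>8\sqrt t\,\Bigr]\le e^{-2t}.
\]
\end{lemma}
\begin{proof}
Let qubit $j$ have type $i(j)$, and let $u_j,v_j$ be its Bloch vectors in $\phi_A,\phi'_A$. Then $e_j=v_ju_j^\top$ is a unit vector of~$\R^9$. With $a_j=G_{i(j)}^\top e_j$ we have
\begin{equation}\label{eq:L}
   L(\theta)=\prod_{j=1}^{n_A}\frac12\Bigl(1+\frac{\la a_j,\theta\ra}{3\beta}\Bigr),
   \qquad\text{where }\ \Bigl|\frac{\la a_j,\theta\ra}{3\beta}\Bigr|\le\frac16\ \text{ on }K .
\end{equation}
The posterior density is proportional to $e^{-f}$ on~$K$, where $f(\theta)=|\theta|^2/2-\ln L(\theta)$. Writing $\Sigma=\sum_ja_ja_j^\top$, we get
\[
   \nabla^2f(\theta)=I+\sum_j\frac{a_ja_j^\top}{(3\beta+\la a_j,\theta\ra)^2}\ \succeq\ Q\coloneqq I+\frac{\Sigma}{13\beta^2}.
\]
Let the columns of $E$ be orthonormal eigenvectors for the nine smallest eigenvalues of~$\Sigma$. By \eqref{eq:frame},
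\[
   \tr(E^\top\Sigma E)=\sum_j\bigl|(G_{i(j)}E)^\top e_j\bigr|^2\ge R\sum_{i=1}^m\svmin(G_iE)^2\ge R .
\]
So all but at most eight eigenvalues of $\Sigma$ are at least $R/9$. It follows that
\[
   \tr Q^{-1}\le8+117\beta^2D/R\le8+t\le9t .
\]
By Fact~\ref{fact:logc}, $\E|\bth-\bth'|\le\sqrt{2\tr Q^{-1}}\le\sqrt{18t}$. Now apply the same fact on $K\times K$ to the $\sqrt2$-Lipschitz function $|\theta-\theta'|$. It shows that $|\bth-\bth'|\le\sqrt{18t}+\sqrt{8t}<7.1\sqrt t$ except with probability $e^{-2t}$. Rounding adds at most $1/\sqrt n$.
\end{proof}

\section{The hard unitary}\label{sec:unitary}

\subsection{The unitary and its noise}

Draw $\bth\sim\pi$, and then draw the rotations $\bO\in\calO^{n_A}$ as in Definition~\ref{def:T}. Let $q$ be the law of the pair $([\bth],\bO)$. Register $B$ consists of the remaining $n-n_A$ qubits. We write $d$ for its dimension and call its basis states \emph{seeds}. By \eqref{eq:size}, $|\supp q|\le n^{2D}24^{n_A}\le d$.

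\begin{definition}\label{def:seed}
A map $r\mapsto(y(r),O(r))$ on seeds is \emph{admissible} if, for a uniformly random seed, its output law is at most $2q$ pointwise.
\end{definition}

Admissible maps exist: an outcome $o$ has room for $\lfloor2q(o)d\rfloor$ seeds, and these numbers sum to at least $2d-|\supp q|\ge d$. Fix one. For $O\in\calO^{n_A}$ write $V_O=\bigotimes_jV_{O_j}$. Define
\[
   V=\sum_rV_{O(r)}\otimes\ket r\!\bra r,\qquad
   Z_\xi=\sum_re^{i\la\xi,y(r)\ra}\ket r\!\bra r\quad(\xi\in\R^D).
\]
Let $W_1,W_2$ be unitaries on~$B$, to be chosen below. Our target is
\[
   U=W_2\,V\,W_1 .
\]
For $b\in\{0,1\}$, the noisy device $\calN_b$ draws a number of kicks $\bw\sim\mu_{b,\ell}$, draws a centered Gaussian vector $\bxi$ with covariance $(2\kappa\bw/D)I$, and applies $W_2Z_{\bxi}VW_1$. Thus $\calN_b=\Lambda_b\circ\calU$, where $\Lambda_b$ applies $W_2Z_{\bxi}W_2^\dagger$. Conditioned on $\bw=w$,
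\begin{equation}\label{eq:z}
   \E\bigl[e^{i\la\bxi,y-y'\ra}\bigr]=z(y,y')^w,\qquad z(y,y')\coloneqq\exp\bigl(-\kappa|y-y'|^2/D\bigr).
\end{equation}

\begin{proposition}\label{prop:gap}
Let $F_b$ be the no-error rate of $\Lambda_b$. Then $F_0-F_1>2\cdot5^{-\ell}$. If $\ell=1$, then $F_0\ge1-4/M$ and $F_1\le0.007$.
\end{proposition}
\begin{proof}
Let $\bz=z(y(\br),y(\br'))$ for independent uniform seeds $\br,\br'$. By Fact~\ref{fact:fid} and \eqref{eq:z},
\[
   F_b=\E\bigl|\tr Z_{\bxi}/d\bigr|^2=\E[\bz^{\bw}],\qquad\bw\sim\mu_{b,\ell}.
\]
By Lemma~\ref{lem:prior} and admissibility, $|y(\br)-y(\br')|\ge\sqrt{\alpha D}/2$ except with probability $0.004$. Hence $\E[\bz]\le0.004+e^{-\kappa\alpha/4}\le0.007$. The claims for $\ell=1$ now follow from Lemma~\ref{lem:pop}. The same estimates give $\E[h(\bz)]\ge\frac12-0.007>0.4$. So for any $\ell$, Jensen's inequality gives $F_0-F_1=2\E[(h(\bz)/2)^\ell]>2\cdot5^{-\ell}$.
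\end{proof}

\subsection{Hiding the noise}

Let $\calT$ be the channel that applies $\E_{\bth\sim\pi}[\calT_{\bth}]$ to~$A$ and completely depolarizes~$B$.

\begin{proposition}\label{prop:hide}
There is a choice of $W_1,W_2$ for which $\calN_0,\calN_1$ are $O(n^4e^{-t})$-hidden, with this~$\calT$.
\end{proposition}
\begin{proof}
Fix product states $\phi=\phi_A\otimes\phi_B$ and $\phi'=\phi'_A\otimes\phi'_B$. Let $L$ be as in Lemma~\ref{lem:post} and put $\bar L=\E_{\bth\sim\pi}[L(\bth)]$. By \eqref{eq:L},
\begin{equation}\label{eq:floor}
   P_{\calT}(\phi,\phi')=\bar L/d\ge3^{-n}.
\end{equation}
Write $g_r=\bra rW_1\ket{\phi_B}$ and $\lambda_r=\bra{\phi'_A}V_{O(r)}\ket{\phi_A}$. Expanding in the seed basis and using \eqref{eq:z},
\begin{equation}\label{eq:X}
   P_{\calN_0}(\phi,\phi')-P_{\calN_1}(\phi,\phi')=\bra{\phi'_B}W_2XW_2^\dagger\ket{\phi'_B},
   \qquad X_{rr'}=h_\ell\bigl(z(y(r),y(r'))\bigr)\,g_r\lambda_r\,\overline{g_{r'}\lambda_{r'}}.
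\end{equation}
The matrix $X$ is Hermitian and does not depend on~$W_2$. It is traceless because $h_\ell(1)=0$.

\paragraph{The contribution of register $A$.}
Given $\bth$, the mean of $|\bra{\phi'_A}V_{\bO}\ket{\phi_A}|^2$ is $L(\bth)$. So admissibility gives
\[
   \E_{\br,\br'}\Bigl[h_\ell\bigl(z(y(\br),y(\br'))\bigr)^2|\lambda_{\br}|^2|\lambda_{\br'}|^2\Bigr]
   \le4\E_{\bth,\bth'\sim\pi}\Bigl[h_\ell\bigl(z([\bth],[\bth'])\bigr)^2L(\bth)L(\bth')\Bigr].
\]
The expectation on the right is $\bar L^2$ times the mean of $h_\ell^2$ over two independent posterior draws. Suppose these draws satisfy $|[\bth]-[\bth']|\le8\sqrt t$. Then $z=e^{-x}$ with $x\le64\kappa t/D$, so $sMx\le0.32<1/e$ by \eqref{eq:params}. Lemma~\ref{lem:pop} and Definition~\ref{def:parity} then give $h_\ell\le e^{-s\ell}=e^{-t}$. By Lemma~\ref{lem:post} the other case has probability at most $e^{-2t}$, and there $h_\ell\le1$. So the right side is at most $8e^{-2t}\bar L^2$, and
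\begin{equation}\label{eq:frob}
   \|X\|_F\le3e^{-t}\bar L\cdot d\max_r|g_r|^2 .
\end{equation}

\paragraph{The contribution of register $B$.}
Put $\zeta=(3e)^{-n}$. Taking a $(\zeta/n)$-net on each Bloch sphere gives a set of $e^{O(n^2)}$ product states that approximates every product state to within $\zeta$ in trace norm. Let $\nu=O(n^2)$ be a sufficiently large even integer, and let $W_1,W_2$ be independent and Haar-random.

By Fact~\ref{fact:haar} and Markov's inequality, $|g_r|^2\le e\nu/d$ except with probability $e^{-\nu}$. A union bound lets us fix $W_1$ so that this holds for every seed and every $\phi$ in the net. Then \eqref{eq:frob} gives $\|X\|_F\le3e\nu\,e^{-t}\bar L$. Now apply Fact~\ref{fact:haar} and Markov's inequality to \eqref{eq:X}. For each pair $\phi,\phi'$ in the net, except with probability $e^{-\nu}$ over~$W_2$,
\begin{equation}\label{eq:net}
   |P_{\calN_0}(\phi,\phi')-P_{\calN_1}(\phi,\phi')|\le\delta_0\,\bar L/d=\delta_0\,P_{\calT}(\phi,\phi'),
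   \qquad\delta_0\coloneqq3(e\nu)^2e^{-t}.
\end{equation}
A second union bound lets us fix $W_2$ so that \eqref{eq:net} holds for all such pairs.

Moving an arbitrary pair of product states to the net changes $P_{\calN}$ by at most $2\zeta$, for any channel~$\calN$. Using \eqref{eq:floor}, we conclude that for all product states
\[
   |P_{\calN_0}-P_{\calN_1}|\le\delta_0(P_{\calT}+2\zeta)+4\zeta\le(3\delta_0+4e^{-n})\,P_{\calT}.
\]
Since $t\le n$, the factor on the right is $O(n^4e^{-t})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
Take $\beta=1$, $M=8$, $\ell=\lfloor\log_5(1/\eps)\rfloor$, and $s=\lfloor c(n/\ell)^{1/3}\rfloor$ for a small constant~$c$. As $1\le\ell\le\sqrt n$, we have $s\ge1$, $n_A=O(c^3n)$, and $D=O(n^{5/6})$. So \eqref{eq:size} holds. By Proposition~\ref{prop:gap}, $F_0-F_1>2\eps$, so an estimator with error $\eps$ distinguishes $\calN_0$ from~$\calN_1$. By Proposition~\ref{prop:hide} and Lemma~\ref{lem:hybrid} it makes $\Omega(e^t/n^4)$ probes, where $t=s\ell=\Omega(n^{1/3}\log^{2/3}(1/\eps))$.
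\end{proof}

\section{Multiplicative error}\label{sec:mult}

Here we take $\ell=1$ and let $M$ grow instead.

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Take $\beta=\ell=1$, $M=\lceil4/\eps\rceil$, and $s=\lfloor c'(n/M^2)^{1/3}\rfloor$ for a small constant~$c'$. If $C$ is large then $s\ge1$. Also $n_A=O(c'^3n)$ and $D=O(n^{2/3})$, so \eqref{eq:size} holds. Consider the channels
\[
   (1-\eta)\,\calU+\eta\,\calN_b,\qquad b\in\{0,1\}.
\]
By Proposition~\ref{prop:gap}, their error rates are at most $\eps\eta$ and at least $0.99\,\eta$, respectively. By Proposition~\ref{prop:hide}, they are $O(\eta n^4e^{-s})$-hidden. Since $s=\Omega((\eps^2n)^{1/3})$, Lemma~\ref{lem:hybrid} gives the bound.
\end{proof}

\section{Further extensions: states, small circuits, and joint measurements}

\subsection{Certifying states}\label{sec:states}

\begin{proof}[Proof of Theorem~\ref{thm:state}]
Let $\ket\psi\!\bra\psi=J(\calU)$ and $\omega=J(\calT)$. Let $\rho_0,\rho_1$ be the Choi states of the two $\delta$-hidden channels used for Theorem~\ref{thm:add} or Theorem~\ref{thm:mult}. By Fact~\ref{fact:fid}, their fidelities with $\psi$ are the corresponding no-error rates. Every $2n$-qubit product state has the form $\Phi=\overline\phi\otimes\phi'$, and $\bra\Phi J(\calN)\ket\Phi=2^{-n}P_{\calN}(\phi,\phi')$. So \eqref{eq:hidden} says
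\begin{equation}\label{eq:statehidden}
   \bigl|\bra\Phi(\rho_0-\rho_1)\ket\Phi\bigr|\le\delta\,\bra\Phi\omega\ket\Phi\qquad\text{for all product states }\Phi .
\end{equation}
The accepting operator $\Pi\preceq I$ of a separable measurement on $N$ copies is a nonnegative combination of projectors onto states $\Phi_1\otimes\cdots\otimes\Phi_N$ with every $\Phi_j$ a product state. Telescoping and applying \eqref{eq:statehidden} to each term gives
\begin{equation}\label{eq:tele}
   \bigl|\tr\Pi(\rho_0^{\otimes N}-\rho_1^{\otimes N})\bigr|
   \le\delta\sum_{j=1}^N\tr\Pi\bigl(\rho_0^{\otimes(j-1)}\otimes\omega\otimes\rho_1^{\otimes(N-j)}\bigr)\le N\delta .
\end{equation}
Hence $N\ge1/(3\delta)$, as before.
\end{proof}

\subsection{Polynomial-size circuits}\label{sec:eff}

Circuits here use arbitrary two-qubit gates, and may use work qubits that begin and end in~$\ket0$. We must make both the scramblers and the seed map efficient.

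\begin{proof}[Proof of Theorem~\ref{thm:ext}(a)]
Take $M=800$, $\ell=1$, $\beta=15\sqrt{\ln n}$, and $s=\lfloor c(n/\log^2n)^{1/3}\rfloor$. For small $c$, the quantity $(D+n_A)\log n$ is an arbitrarily small fraction of~$n$. In particular \eqref{eq:size} holds and $d\ge n\,|\supp q|$.

Brand\~ao, Harrow, and Horodecki~\cite{BHH16} proved that random circuits of size $\mathrm{poly}(n,\nu,\log(1/\gamma))$ have $\nu$-fold twirl within diamond distance $\gamma$ of the Haar twirl. Draw $W_1,W_2$ from such an ensemble with $\gamma=(\zeta/2)^\nu$, so that their size is $\mathrm{poly}(n)$. The matrix $X$ in \eqref{eq:X} is a compression of a difference of two states, so $\|X\|_1\le2$. Thus both $\nu$th moments used in Proposition~\ref{prop:hide} change by at most $\zeta^\nu$. Both thresholds used there in Markov's inequality are at least $e\zeta$. So each failure probability is at most $2e^{-\nu}$, and the proof goes through.

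Next, a union bound over the $9m$ rows shows that $K$ has Gaussian measure at least $1-18me^{-\beta^2/72}\ge1-1/n$. So a polynomial-size classical circuit can sample from $q$ to within total variation distance~$2/n$. It draws $D$ unconditioned Gaussians and then the $n_A$ rotations, working to precision $1/\mathrm{poly}(n)$ and using $O(\log n)$ random bits for each. These bits fit in one seed. Let $V'$ be defined like $V$ but from this sampler, and put $U'=W_2V'W_1$. We can implement $V'$ by computing the rotations reversibly, applying them, and uncomputing. So $U'$ and its Choi state have polynomial-size circuits.

To get an admissible map from this sampler, let each outcome $o$ keep at most $\lfloor2q(o)d\rfloor$ of its seeds, and move the other seeds to outcomes with room left. At most $2d/n+|\supp q|\le3d/n$ seeds are moved. Use this admissible map to define $V,U,\calN_0,\calN_1$, and choose $W_1,W_2$ for it as above. Then $\mathrm{Re}\,2^{-n}\tr(U^\dagger U')\ge1-6/n$, so the Choi states of $U$ and $U'$ are at trace distance $O(1/\sqrt n)$. By Proposition~\ref{prop:gap}, the fidelities of $\calN_0$ and $\calN_1$ with $U'$ are at least $0.995-o(1)$ and at most $0.007+o(1)$. The two channels are $O(n^4e^{-s})$-hidden, so Lemma~\ref{lem:hybrid} and \eqref{eq:tele} finish the proof.
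\end{proof}

\subsection{One joint measurement per copy}

\begin{proof}[Proof of Theorem~\ref{thm:ext}(b)]
The accepting operator has the same form as in \S\ref{sec:states}, except that each $\Phi_j$ may be entangled on some set $S$ of at most $k$ qubits. The set may vary from term to term. By \eqref{eq:tele}, it is enough to prove \eqref{eq:statehidden} for such states with $12^k\delta$ in place of~$\delta$.

Fix $S$ and a product state $\chi$ on the other qubits. Consider the operators $\Delta_S=\bra\chi(\rho_0-\rho_1)\ket\chi$ and $\omega_S=\bra\chi\omega\ket\chi$ on~$S$. Every Pauli operator $\sigma$ on $S$ has a product eigenbasis, so \eqref{eq:statehidden} gives $|\tr(\sigma\Delta_S)|\le\delta\tr\omega_S$. Expanding in the Pauli basis, $\|\Delta_S\|\le2^k\delta\tr\omega_S$.

The state $\omega$ is a mixture of tensor products of two-qubit Choi states. Each of these has Pauli correlations of total absolute value at most~$\frac12$, since $|G_i\theta|/(3\beta)\le\frac16$. So each lies between $I/8$ and $3I/8$, and the same is true of its compressions by~$\chi$. At most $k$ of the factors meet~$S$, and each has condition number at most~$3$. Hence $\omega_S\succeq6^{-k}(\tr\omega_S)\,I$. Combining the two estimates gives $\pm\Delta_S\preceq12^k\delta\,\omega_S$.
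\end{proof}

\subsection{Final remarks}

We do not know whether the exponent $n^{1/3}$ is optimal. For a polynomial number of copies, the best tolerance achievable for all states now lies between $\Omega(1/n)$, by~\cite{GHO25}, and $O(\log^{3/2}n/\sqrt n)$.

Our argument needs the likelihood \eqref{eq:L} to be a product of affine functions of~$\theta$. This fails if Alice may measure all qubits in pairs of her choosing. It also fails if she may send a state through the channel several times before measuring it. Whether either resource suffices to estimate the fidelity with every target remains open.

\end{document}
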